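# Relaxed ONE-L1 Near the Donoho–Tanner Transition: $O(\varepsilon^{-2/3})$ Iterations per Digit for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** At distance $\varepsilon$ below the Donoho–Tanner phase transition, soft-thresholding approximate message passing needs order $1/\varepsilon$ iterations per digit of accuracy. The condition number that governs restarted first-order methods is at least of that order too. We prove that the relaxed orthonormal expansion $\ell_1$ algorithm (rONE-L1), with a suitable geometric growth of its penalty, needs only $O(\varepsilon^{-2/3})$. The result holds with high probability for orthonormalized Gaussian matrices at a fixed sampling ratio. It covers every signal independent of the matrix if the initial threshold is large enough, and signals with Gaussian nonzero entries under the original initialization. For the same matrices and signals, an averaged early-stopped iterate amplifies worst-case noise by $O(\varepsilon^{-2/3})$, as does basis pursuit denoising.

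**Index Terms.** Augmented Lagrange multiplier, compressed sensing, error bound, $\ell_1$ minimization, phase transition, sparsity-undersampling tradeoff.

## I. Introduction

In noiseless compressed sensing, a $k$-sparse signal $x^o\in\mathbb R^N$ is recovered from $n<N$ measurements $b=Ax^o$ by basis pursuit,
$$(\mathrm{BP})\qquad \min_x\|x\|_1\quad\text{subject to }Ax=b.$$
Let $A$ be Gaussian, with $n/N\to\delta$ and $k/n\to\rho$. Then (BP) succeeds below a curve $\rho=\rho_T(\delta)$ and fails above it [2], [3]. Sampling as little as possible thus means working at a small distance
$$\varepsilon=\rho_T(\delta)-\rho .$$
The computational price of doing so was raised by Maleki and Donoho [4].

Approximate message passing (AMP) reaches $\rho_T$ in the large-system limit [5], [6], but its mean squared error eventually contracts only by a factor $1-O(\varepsilon)$ per iteration. Linear rates that improve with oversampling are known for projected gradient descent [7] and restarted mirror descent [8]. Roulet, Boumal and d'Aspremont [9] bound the complexity of restarted NESTA by the sharpness of (BP), and relate it to Renegar's condition number. That number also gives the standard bound on noise amplification [10], and it is at least of order $1/\varepsilon$. Douglas–Rachford splitting with a fixed step has a fast eventual rate [11], which applies after a signal-dependent identification phase. We know of no earlier $o(1/\varepsilon)$ bound for a first-order solver of (BP) that is uniform in the dimension and the signal.

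Yang, Zhang, Deng and Lu [1] introduced rONE-L1 for matrices with orthonormal rows. With the orthonormal expansion eliminated, it starts from $x_0=u_0=0$ and reads
$$x_{t+1}=S_{\lambda_t}\big(x_t+A'(b-Ax_t)+\lambda_tu_t\big),\qquad u_{t+1}=u_t+\mu_tA'(b-Ax_{t+1}).\tag{1}$$
Here $S_\lambda$ is soft thresholding and $\lambda_t=\mu_t^{-1}=\lambda_0r^{-t}$ with $r>1$. They proved convergence to some feasible point. Their experiments showed a phase transition in close agreement with $\rho_T$, and showed the algorithm overtaking AMP near that curve. The general optimality result for inexact augmented Lagrange multiplier methods [12] assumes $\sum_t\lambda_t=\infty$, so it explains neither observation.

This paper proves asymptotic forms of both observations for orthonormalized Gaussian matrices and signals independent of the matrix. Theorem 1 shows that, for small $r-1$ and suitable $\lambda_0$, iteration (1) converges to $x^o$ at rate $r^{-t}$ whenever
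$$\rho<\rho_T(\delta)-C(\delta)\,(r-1)^{3/2}.$$
One may therefore take $r-1$ of order $\varepsilon^{2/3}$, which is polynomially faster than AMP and than the condition-number bound. Theorem 2 obtains the same exponent for noise amplification. We do not prove that the exponent is optimal.

The gain comes from the multiplier. The best dual certificate has a margin of order only $\varepsilon$, but all nearly optimal multipliers lie within $O(\varepsilon^{1/3})$ of it in root mean square. Since (1) carries its multiplier from one threshold to the next, it pays only the ratio of these two lengths. To make this precise for arbitrary magnitudes, we prove an error bound at every scale of the signal and track a moving primal-dual pair.

Several ingredients are borrowed. Xiong and Freund [13] showed that diameter-to-radius ratios of level sets govern restarted primal-dual methods. Geometric step decay under sharpness goes back to Goffin [14]. Our energy identity is the usual one for Douglas–Rachford splitting [15], and the width estimates adapt those of [16], [10], [3]. Conditioning on an optimal basis is classical in the probabilistic analysis of linear programming [17].

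Section II establishes the error bound and Section III analyzes the algorithm. Section IV makes the comparisons, and Section V concludes.

## II. Basis Pursuit Near the Phase Transition

### A. Preliminary: Gordon's Inequalities

On $\mathbb R^N$ we use the normalized quantities
$$\langle x,z\rangle=x'z/N,\qquad \|x\|=\|x\|_2/\sqrt N,\qquad f(x)=\|x\|_1/N .$$
Subgradients of $f$ then lie in $Q=[-1,1]^N$. The letter $\xi$ denotes a standard Gaussian vector or scalar, and $w(Z)=\mathbb E\max_{z\in Z}\langle\xi,z\rangle$. The next lemma combines Gordon's comparison inequalities [18] with Gaussian concentration.

**Lemma 1.** *Let $G$ be an $m\times N$ standard Gaussian matrix with $m\le N$, let $Z$ be a compact subset of $\{\|z\|\le1\}$, and fix $a>0$. Each of the following fails with probability exponentially small in $N$.*

1. *If $Z$ consists of unit vectors, then $\min_{z\in Z}\|Gz\|_2/N\ge\sqrt{m/N}-w(Z)-a$.*
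2. *$\min_{\|y\|_2=1}\max_{z\in Z}\langle z,G'y\rangle\ge w(Z)-\sqrt{m/N}-a$.*

### B. Problem Description

Fix $\delta\in(0,1)$ and let $n/N\to\delta$. The rows of $A$ are an orthonormal basis of the row space $L$ of an $n\times N$ standard Gaussian matrix $G$. Put $H=\ker A$, and let $P_L,P_H$ be the orthogonal projections.

Fix $0<\varepsilon\le\varepsilon_0(\delta)$, with $\varepsilon_0$ small. Put $k=\lfloor(\rho_T-\varepsilon)n\rfloor$ and $\kappa=k/N$. Let $x^o\ne0$ be deterministic and supported in a set $I$ of size $k$; zero entries in $I$ are allowed. By sign symmetry we assume $x^o\ge0$.

Positive constants $c,C$ depend only on $\delta$. "With high probability" (w.h.p.) and $o(1)$ refer to $N\to\infty$ with $\varepsilon$ fixed, uniformly in $x^o$. We write $x_T$ for $x$ with its entries outside $T$ set to zero.

The operator norm of $G$ is at most $3\sqrt N$ w.h.p., and $H$ is also uniformly distributed. For a fixed compact set $Z$ of unit vectors, Lemma 1 therefore gives w.h.p.
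$$3\min_Z\|P_Lz\|\ge\sqrt\delta-w(Z)-o(1),\qquad 3\min_Z\|P_Hz\|\ge\sqrt{1-\delta}-w(Z)-o(1).\tag{2}$$

The transition is characterized [3], [16] by $M(\delta\rho_T)=\delta$, where
$$M(\kappa)=\min_{\tau\ge0}\big\{\kappa(1+\tau^2)+(1-\kappa)\,\mathbb E(|\xi|-\tau)_+^2\big\}.$$
This function is concave, with $M(0^+)=0$ and $M(1)=1$. Hence, for large $N$, the value $M=M(\kappa)$ and its minimizer $\tau$ satisfy
$$c\varepsilon\le\delta-M\le C\varepsilon,\qquad \kappa\tau=(1-\kappa)\mathbb E(|\xi|-\tau)_+,\qquad c\le\kappa,\tau\le C.\tag{3}$$

Define
$$f_0(x)=f(x_{I^c}),\qquad F(g)=\frac1N\sum_{i\in I}x_i^o(1-g_i),\qquad s(d)=\varepsilon+\frac1N\sum_{i\in I}e^{-(x_i^o/d)^2}.$$
The function $F$ is nonnegative on $Q$ and measures dual suboptimality. The function $s$ is continuous and increasing, with values in $[\varepsilon,2]$. It is the effective distance to the transition when entries smaller than $d$ are not yet resolved.

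We also need a grid of scales. Choose $d_*>0$ so that $s(d_*)\le2s(0^+)$ and $d_*\sqrt N$ is below every nonzero entry of $x^o$. Let $\mathcal D$ consist of the solutions of $s(d)=2^js(d_*)$, $j=0,1,\dots$. It has at most $1+\log_2(2/\varepsilon)$ points.

### C. Certificates at Every Scale

The largest margin of an exact certificate is
$$\gamma=1-\min\{\|u_{I^c}\|_\infty:\ u\in L,\ u_I=\mathbf 1_I\}.\tag{4}$$

**Lemma 2.** *W.h.p. the following hold.*

1. *$\|h\|\le C(f_0(h)+\|P_Lh\|)$ for all $h\in\mathbb R^N$.*
2. *For every $d>0$ there is $\bar u_d\in L\cap Q$ with $F(\bar u_d)\le d\,s(d)$ and $|\bar u_{d,i}|\le1-c\,s(d)$ for $i\notin I$.*
3. *$0\le\gamma\le C\varepsilon$.*

*Proof.* Let $g^0$ equal $1$ on $I$, and equal $\xi_i/\tau$ clipped to $[-1,1]$ elsewhere. Put $e^0=\xi-\tau g^0$. By (3),
$$\mathbb E\|e^0\|^2=M,\quad \mathbb E\langle e^0,g^0\rangle=0,\quad \tau^2\mathbb E\|g^0\|^2=1-M,\quad \mathbb Ef_0(e^0)=\kappa\tau .$$

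1) A unit vector $z$ with $f_0(z)\le a$ satisfies $\langle\xi,z\rangle\le\|\xi-\tau g^0_{I^c}\|+\tau a$. The set of these vectors has width at most $\sqrt{M-\kappa\tau^2}+\tau a$, which is at most $\sqrt\delta-c$ for a small constant $a$. Apply (2) and homogeneity.

2) Fix $d\in\mathcal D$ and $a>0$. Let $Z$ consist of the unit vectors with $f(x^o+dz)-f(x^o)\le ad$. For $z\in Z$ and $g\in Q$ we have $\langle g,z\rangle\le a+F(g)/d$, so
$$2\sqrt\delta\,\langle\xi,z\rangle\le\delta+\|\xi-\tau g\|^2+2\tau F(g)/d+2\tau a .$$
Take $g=g^0$, except that $g_i=0$ when $i\in I$ and $\xi_i<-x_i^o/d$. At such an index,
$$\xi_i^2+2\tau x_i^o/d\le(\xi_i-\tau)^2-\tau^2.$$
Since $\mathbb P(\xi<-x)\ge ce^{-x^2}$ for $x\ge0$, we obtain $2\sqrt\delta\,w(Z)\le2\delta-cs(d)+2\tau a$. If $a$ is a small multiple of $s(d)$, then (2) shows that $H$ misses $Z$ w.h.p.

The quotient $(f(x^o+h)-f(x^o))/\|h\|$ is nondecreasing along rays, and constant along them for $\|h\|\le d_*$. A union bound over $\mathcal D$ thus gives, with a constant $c\le1/2$,
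$$f(x^o+h)-f(x^o)\ge c\,s(\|h\|)\,\|h\|\qquad(0\neq h\in H).\tag{5}$$
For every $d>0$ the right side is at least $c\,s(d)(f_0(h)-d)$. So the weighted $\ell_1$ norm $f-cs(d)f_0$ is at least $f(x^o)-c\,d\,s(d)$ on $x^o+H$. Linear programming duality provides $\bar u_d$.

3) By (5) applied to the signal $\mathbf 1_I$, that signal solves (BP). Hence $\gamma\ge0$. Next, if $u_I=\mathbf 1_I$ and $\|u_{I^c}\|_\infty\le1-a$, then $\sqrt\kappa\le\|u\|\le1$ and
$$\langle\xi,u\rangle\le\langle e^0,g^0\rangle-af_0(e^0)+\tau\|g^0\|\|u\|.$$
The vectors $u/\|u\|$ form a set of width at most $\sqrt{1-M}-ca+o(1)$. For $a=C\varepsilon$ this is below $\sqrt{1-\delta}-\varepsilon$, and (2) shows that $L$ misses the set. ∎

### D. The Certificate of Largest Margin

Let $T\supset I$ have $n+1$ elements. Almost surely $H\cap\mathbb R^T$ is a line. It contains a unique $v$ with $f_0(v)=1$ and $\alpha:=-\langle\mathbf 1_I,v\rangle>0$, and this $v$ has no zero entry in $T$.

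The vector equal to $1$ on $I$ and to $\alpha\operatorname{sgn}v_i$ on $T\setminus I$ is orthogonal to $v$. It therefore agrees on $T$ with $u=G'y$ for a unique $y\in\mathbb R^n$. Call $T$ *optimal* if $|u_i|\le\alpha$ for all $i\notin T$.

The linear program in (4) is dual to maximizing $-\langle\mathbf 1_I,v\rangle$ over the polytope $\{v\in H:f_0(v)\le1\}$. The vertices of this polytope are the vectors $\pm v$ just constructed. By complementary slackness an optimal $T$ exists, and every optimal $T$ has $\alpha=1-\gamma$. Two sets $T_1\neq T_2$ almost surely have different values of $\alpha$, because rescaling a column in $T_1\setminus T_2$ changes the first value strictly monotonically and leaves the second fixed. Thus exactly one $T$ is optimal. We denote its vectors by $v^*,u^*,y^*$.

Put $\psi(a)=\mathbb E[\xi^2;\,|\xi|>a]$.

**Lemma 3.** *Let $T$ be the optimal set, and fix $p\in(0,1)$ and $q\in(0,2]$. W.h.p. the following hold.*

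1. *$N^{-1}\sum_{i\in T\setminus I}\psi(|v_i^*|/p)\le2p$.*
2. *At least $cqN$ indices $i\notin T$ satisfy $|u_i^*|\ge1-\gamma-q$.*
3. *$N^{-1}\sum_{i\in I}(1+|v_i^*|)(1-g_i)\le C(s(d)+F(g)/d)$ for all $g\in Q$ and $d>0$.*

*Moreover, condition on $(T,v^*,u^*,y^*)$. Any event concerning the map $G':(y^*)^\perp\to(v^*)^\perp$ has probability at most $N\sqrt{P_0}$, where $P_0$ is its probability for a standard Gaussian map between these spaces.*

*Proof.* We use the following fact. Suppose an $m\times(m+1)$ matrix $X$ has density proportional to $\det(XX')^{j/2}$ relative to the standard Gaussian law. Then its kernel is uniform. Given the kernel, the restriction of $X$ to its orthogonal complement has relative density proportional to $|\det|^{j+1}$. This follows from right rotation invariance, since the Wishart densities with $m+1$ and $m$ degrees of freedom differ by a factor proportional to $\det^{1/2}$.

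First fix $T$, without conditioning on optimality. The fact with $j=0$ shows that $v$ spans a uniform line in $\mathbb R^T$. Given $v$, the restriction $X$ of $G$ to $\mathbb R^T\cap v^\perp$ has relative density proportional to $|\det X|$.

Choose an orthonormal basis of this space, depending only on $v$, whose first vector is parallel to $u_T$. Write $X=[X_0,X_1]$ accordingly. Then $y$ spans $\ker X_1'$. If $\hat y$ is a Euclidean unit vector in that kernel,
$$|\det X|=|X_0'\hat y|\,\det(X_1'X_1)^{1/2},\qquad \|y\|_2=\|u_T\|_2/|X_0'\hat y| .$$
The density factorizes, so the fact applies to $X_1'$ with $j=1$. The columns outside $T$ are independent of all these variables. We conclude the following.

- The variable $|X_0'\hat y|$ is independent of $v$. Given $(v,y)$, the entries $u_i$ for $i\notin T$ are independent $N(0,\|y\|_2^2)$.
- Given $(v,y,u)$, the map $G':y^\perp\to v^\perp$ has relative density proportional to $(\det Y)^2$, where $Y$ is one of its $(n-1)\times(n-1)$ blocks.

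Optimality of $T$ is determined by $(v,u)$. Under the Gaussian law, $\mathbb E(\det Y)^4/(\mathbb E(\det Y)^2)^2=n(n+1)/2$. The Cauchy–Schwarz inequality now proves the last assertion.

For parts 1–3, write $v=\pm\zeta/f_0(\zeta)$ with $\zeta$ standard Gaussian in $\mathbb R^T$. We have $\|u_T\|_2^2=k+\alpha^2(n+1-k)$. So the probability that $T$ is optimal, given $v$, depends only on $\alpha$. Conditioning on optimality therefore changes the law of the pair $(\langle\mathbf 1_I,\zeta\rangle,f_0(\zeta))$, but not the law of $\zeta$ given that pair.

1) Given the pair, the $|\zeta_i|$ for $i\in T\setminus I$ are independent half-normal variables conditioned on their sum. Independent variables with log-concave densities become negatively associated under such conditioning [19]. Each $|v_i^*|$ has a log-concave density and mean $N/(n+1-k)\ge1$.

The function $a\mapsto\log\mathbb P(|v_i^*|>a)$ is concave and vanishes at $0$. By Jensen's inequality, its value at the mean is at least the expected logarithm of a uniform variable on $[0,1]$, which is $-1$. Hence $\mathbb P(|v_i^*|\le a)\le a$, and
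$$\mathbb E\,\psi(|v_i^*|/p)\le p\,\mathbb E|\xi|^3\le1.6\,p.$$
Since $\psi$ is monotone and bounded by $1$, negative association bounds the variance of the normalized sum by $1/N$.

2) W.h.p. $1/2\le\alpha\le1$ and $\|y^*\|_2\ge\|u^*\|/3\ge c$. Given such $(v^*,y^*)$ and optimality, the $|u_i^*|$ for $i\notin T$ are independent, with density at least $c$ on $[0,\alpha]$. The claim follows from the law of large numbers.

3) The centered part of $\zeta_I$ is unaffected by the conditioning. So for $i\in I$ we can write $v_i^*=-\alpha/\kappa+\varsigma(\xi_i-\bar\xi)$, with a scalar $\varsigma$ and independent standard Gaussians $\xi_i$ of sample mean $\bar\xi$. Lemma 2(1) gives $\|v^*\|\le C$. W.h.p. it follows that $|\varsigma|\le C$ and $|v_i^*|\le C(1+|\xi_i|)$. Next,
$$(1+|\xi_i|)(1-g_i)\le2\,(1+|\xi_i|-3x_i^o/d)_++3x_i^o(1-g_i)/d,$$
and $\mathbb E(1+|\xi|-3a)_+\le Ce^{-a^2}$ for $a\ge0$. By Chebyshev's inequality, w.h.p.
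$$\frac1N\sum_{i\in I}(1+|\xi_i|-3x_i^o/d)_+\le Cs(d)\qquad\text{for all }d\in\mathcal D\cup\{\infty\}.$$
Monotonicity extends this to every $d>0$ at the cost of a factor $2$. ∎

### E. An Error Bound for the Multiplier

Put $\omega_i=1$ on $I$ and $\omega_i=|v_i^*|$ on $T\setminus I$, and define
$$\Delta(g)=\frac1N\sum_{i\in T}\omega_i|g_i-u_i^*|.$$
The $n+1$ active constraints barely determine a vector in the $n$-dimensional space $L$. Stability comes from the additional constraints that are nearly active.

**Lemma 4.** *W.h.p., for all $g\in Q$ and $q\in[\varepsilon,2]$,*
$$\|g-u^*\|\le C\Big(q+\frac{\|P_Hg\|}{q}+\frac{\Delta(g)}{q^2}\Big).$$

*Proof.* It suffices to treat one fixed $q$, since finitely many dyadic values cover the range. Let $\phi=cq\le\kappa/8$ with $c$ small, and let $p=\phi/16$. Condition on values of $(T,v^*,u^*,y^*)$ satisfying Lemma 2(3) and Lemma 3(1), (2). Choose a set $J$ of $\lfloor\phi N\rfloor$ of the indices in Lemma 3(2).

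For a large constant $C_1$, let $Z$ be the set of $z$ with $\|z\|\le1$, orthogonal to $u^*$ and $v^*$, such that
$$\langle z,g-u^*\rangle\le C_1\big(q^2+\Delta(g)/q\big)\qquad\text{for all }g\in Q.\tag{6}$$
We claim that $w(Z)\ge\sqrt\delta+cq$.

Given an independent Gaussian vector $\xi$, set
$$z_i^0=\begin{cases}\xi_i\,\mathbf 1\{|\xi_i|\le\omega_i/p\},&i\in T,\\ \xi_i\,\mathbf 1\{\xi_iu_i^*>0\},&i\in J,\\ 0,&\text{otherwise.}\end{cases}$$
Lemma 3(1), the bound $\psi(1/p)\le2p$ and Chebyshev's inequality give, w.h.p. in $\xi$,
$$\langle\xi,z^0\rangle=\|z^0\|^2\ge\delta-4p+\phi/2-o(1)=\delta+\phi/4-o(1).$$
Likewise, the components of $z^0$ and $\xi$ along $u_T^*$ and along $v^*$ have norm $o(1)$. Also $f(z_J^0)\le\phi$ and $|\langle z^0,u^*\rangle|\le\phi$. Put
$$z=z^0-\frac{\langle z^0,u^*\rangle}{\|u_T^*\|^2}u_T^*-\frac{\langle z^0,v^*\rangle}{\|v^*\|^2}v^* .$$
This vector is orthogonal to $u^*$ and $v^*$, because $v^*$ is orthogonal to both $u^*$ and $u_T^*$. Since $\|u_T^*\|^2\ge\kappa$,
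$$\langle\xi,z\rangle=\|z^0\|^2+o(1),\qquad c\le\|z\|^2\le\|z^0\|^2+\phi^2/\kappa+o(1).$$
Consequently $\langle\xi,z\rangle/\|z\|\ge\sqrt{\delta+\phi/8}-o(1)$.

To check (6), note that $z_i^0(g_i-u_i^*)\le|z_i^0|(q+\gamma)$ on $J$. By Lemma 3(1), at most $CpN$ indices of $T$ have $\omega_i<p$. Thus, for all $g\in Q$,
$$\langle z^0,g-u^*\rangle\le\Delta(g)/p+\phi(q+\gamma),\qquad |\langle u_T^*,g-u^*\rangle|\le\Delta(g)/p+Cp .$$
As $\gamma\le Cq$, we get $z/\|z\|\in Z$ w.h.p. Since $0\in Z$, the claim follows.

Apply Lemma 1(2) with $m=n-1$. Because $Z\subset(v^*)^\perp$, it applies to a standard Gaussian map into $(v^*)^\perp$. Its failure probability is exponentially small, so the last assertion of Lemma 3 transfers it to $G'$. Hence w.h.p.
$$\max_{z\in Z}\langle z,G'y\rangle\ge cq\|y\|_2\ge\tfrac13cq\|G'y\|\qquad\text{for all }y\perp y^*.$$

Now write $g-u^*=P_Hg+au^*+G'y$ with $y\perp y^*$. Pairing with $z\in Z$ and using (6) gives
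$$q\|G'y\|\le C\big(q^2+\Delta(g)/q+\|P_Hg\|\big).$$
Pairing with $\mathbf 1_I$ gives $\kappa|a|\le\Delta(g)+\|P_Hg\|+\|G'y\|$. Together these prove the lemma. ∎

The next proposition collects the properties needed in Section III.

**Proposition 1.** *There is $C_0=C_0(\delta)$ such that w.h.p. there exist $u^*\in L\cap Q$, vectors $\bar u_d\in L\cap Q$, and $\bar v\in H$ with $\|\bar v\|\le1$ satisfying the following. For all $d>0$, $h\in\mathbb R^N$ and $g\in Q$, with $q=q(d):=s(d)^{1/3}$:*

- **(P1)** $\|h\|\le C_0(f_0(h)+\|P_Lh\|)$.
- **(P2)** $F(\bar u_d)\le dq^3$, $\ \|\bar u_d-u^*\|\le C_0q$, *and* $|\bar u_{d,i}|\le1-q^3/C_0$ *for* $i\notin I$.
- **(P3)** $D_d(g):=q^3+F(g)/d-\langle g,\bar v\rangle\ge0$, *and*
$$\|g-u^*\|\le C_0\big(q+\|P_Hg\|/q+D_d(g)/q^2\big).$$

*Proof.* On $T\setminus I$ we have $|g_i-u_i^*|\le\gamma+1-g_i\operatorname{sgn}v_i^*$. Using $f_0(v^*)=1$ and $\langle\mathbf 1_I,v^*\rangle=\gamma-1$, we get
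$$\Delta(g)\le2\gamma-\langle g,v^*\rangle+\frac1N\sum_{i\in I}(1+|v_i^*|)(1-g_i)\le C_2\Big(s(d)+\frac{F(g)}d\Big)-\langle g,v^*\rangle .$$
The last step uses Lemmas 2(3) and 3(3). Enlarge $C_2$ so that $\|v^*\|\le C_2$, and put $\bar v=v^*/C_2$. Then $0\le\Delta\le C_2D_d$, and Lemma 4 gives (P3).

Since $D_d(\bar u_d)\le2q^3$, (P3) yields $\|\bar u_d-u^*\|\le Cq$. The remaining statements are in Lemma 2. ∎

## III. Convergence of rONE-L1

### A. Analysis of One Iteration

We work on the event of Proposition 1, and allow noise $\nu=A'(b-Ax^o)\in L$. Define
$$v_t=\mu_tP_H(x_t-x^o),\qquad h_t=\mu_t(x_{t+1}-x^o),$$
$$g_t=u_t+\mu_t\big(x_t+A'(b-Ax_t)-x_{t+1}\big).$$
Then $u_t\in L$ and $g_t\in\partial f(x_{t+1})\subset Q$. Iteration (1) becomes
$$h_t+g_t=v_t+u_t+\mu_t\nu,\qquad v_{t+1}=rP_Hh_t,\qquad u_{t+1}=P_Lg_t.\tag{7}$$
Our task is to keep $v_t$ bounded despite the factor $r$.

For any $x$ and $g\in\partial f(x)$, property (P2) gives
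$$\begin{aligned}\langle x-x^o,g-\bar u_d\rangle&=f(x)-\langle\bar u_d,x\rangle+F(g)-F(\bar u_d)\\&\ge q^3f_0(x-x^o)/C_0+F(g)-dq^3.\end{aligned}\tag{8}$$

Given $d,\theta>0$, we measure distance to the reference pair $(\theta\bar v,\bar u_d)$ by
$$W(v,u)=\big(\|v-\theta\bar v\|^2+\|u-\bar u_d\|^2\big)^{1/2}.$$
Put $W_t^-=W(v_t,u_t+\mu_t\nu)$ and $W_t^+=W(P_Hh_t,P_Lg_t)$, and let
$$R_t=\|P_Lh_t\|^2+\|P_Hg_t\|^2+2q^3f_0(h_t)/C_0+2\theta D_d(g_t).$$

**Lemma 5.** *Let $\Lambda\ge1$. Suppose that $\theta\le\Lambda q$ and $\theta\le\mu_td\le3\theta$, where $q=q(d)$. Then*
$$(W_t^+)^2+R_t\le(W_t^-)^2+8\theta q^3,\tag{9}$$
$$W_t^+\le\max\{Bq,\ W_t^--c_1\theta q^2\},\tag{10}$$
*where $B,c_1>0$ depend only on $\delta$ and $\Lambda$.*

*Proof.* By (7) and orthogonality,
$$\begin{aligned}(W_t^-)^2&=\|(h_t-\theta\bar v)+(g_t-\bar u_d)\|^2\\&=(W_t^+)^2+\|P_Lh_t\|^2+\|P_Hg_t\|^2+2\langle h_t-\theta\bar v,g_t-\bar u_d\rangle .\end{aligned}$$
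By (8) and $\langle\bar v,\bar u_d\rangle=0$, the last inner product is at least
$$q^3f_0(h_t)/C_0+\theta D_d(g_t)-4\theta q^3.$$
This proves (9).

Next, $W_t^+\le\|h_t\|+\theta+\|g_t-\bar u_d\|$. Apply (P1)–(P3), multiply by $\theta q^2$, and use $\theta\le\Lambda q$ and $q\le2$. With constants now depending also on $\Lambda$,
$$\theta q^2W_t^+\le C\big(q^3f_0(h_t)+\theta q\sqrt{R_t}+\theta D_d(g_t)+\theta q^3\big)\le C(R_t+\theta q^3).$$
Together with (9), this gives
$$(W_t^+)^2+4c_1\theta q^2W_t^+\le(W_t^-)^2+C\theta q^3.$$
Note that $\theta^2q^4\le4\Lambda\theta q^3$. If $W_t^+\ge Bq$ with $B$ large, it follows that $(W_t^++c_1\theta q^2)^2\le(W_t^-)^2$, which is (10). ∎

### B. Sparsity-Undersampling Tradeoff

**Theorem 1.** *For every $\delta\in(0,1)$ there are $C,\eta_0>0$ with the following property. Fix $r=1+\eta$ with $0<\eta\le\eta_0$. Let $n/N\to\delta$, and let $A$ have orthonormal rows and a uniformly distributed row space. Let $x^o\ne0$ be independent of $A$, with at most*
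$$\big(\rho_T(\delta)-C\eta^{3/2}\big)\,n$$
*nonzero entries, and let $b=Ax^o$. Assume one of the following:*

- *(a) $\lambda_0\ge\|b\|_2/(\eta\sqrt n)$;*
- *(b) the nonzero entries of $x^o$ are independent standard Gaussians, and $\lambda_0\ge\sqrt{1-\delta}\,\|b\|_2/\sqrt N$.*

*Then, with probability tending to one, the iterates (1) satisfy*
$$\|x_{t+1}-x^o\|_2\le C\sqrt N\,\lambda_0\,r^{-t}\qquad\text{for all }t\ge0 .$$

*Proof.* Put $\varepsilon=(K\eta)^{3/2}$, where $K=K(\delta)\ge1$ is chosen below. Take $\eta_0\le1$ small enough that $\varepsilon\le\varepsilon_0$. Condition on $x^o$ and enlarge its support to a set $I$ of size $k$. W.h.p. Proposition 1 holds and $\|Ax^o\|_2/\sqrt n=(1+o(1))\|x^o\|$.

Divide time into blocks of length $\ell=\lfloor1/\eta\rfloor$, so that $r^\ell\le3$ and $\ell\ge1/(2\eta)$. For block $j$, which starts at $t=j\ell$, we choose a scale $d_j$ and put $q_j=q(d_j)$ and $\theta_j=\mu_{j\ell}d_j$. We claim that the scales can be chosen so that
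$$\theta_j\le\Lambda q_j,\quad \theta_jq_j\ge\frac{K\eta}{\Lambda},\quad q_{j+1}\ge\frac{q_j}\Lambda,\quad q_0\ge\frac1\Lambda,\quad\|v_0\|\le\Lambda,\tag{11}$$
where $\Lambda$ depends on $\delta$ but not on $K$.

*Choice of scales in case (a).* Let $d_j$ solve $d\,q(d)=K\eta\lambda_{j\ell}$. Then $\theta_jq_j=K\eta=\varepsilon^{2/3}\le q_j^2$. The $d_j$ decrease, so $q_{j+1}\ge q_j/3$. Since $\eta\lambda_0\ge\|x^o\|/2$, we have $\|v_0\|\le2$ and $d_0\ge\|x^o\|/4$. Jensen's inequality then gives $q_0^3\ge\kappa e^{-16/\kappa}$.

*Choice of scales in case (b).* Let $\kappa_1N$ be the number of nonzero entries, and put $\varepsilon_1=\varepsilon+\kappa-\kappa_1\le1$. By the Glivenko–Cantelli theorem, w.h.p. and uniformly in $d$,
$$s(d)=\varepsilon_1+\kappa_1\frac{d}{\sqrt{d^2+2}}+o(1)\asymp\varepsilon_1+\min(d,1).$$
Here $\asymp$ means equality up to factors depending on $\delta$. Set
$$\theta_j=\max\big\{\varepsilon_1^{1/3},\ \min(\lambda_{j\ell},1)^{1/2}\big\},\qquad d_j=\lambda_{j\ell}\theta_j.$$
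In each of the ranges $\lambda_{j\ell}\ge1$, $\ \varepsilon_1^{2/3}\le\lambda_{j\ell}\le1$ and $\lambda_{j\ell}\le\varepsilon_1^{2/3}$, we get $s(d_j)\asymp\theta_j^3$. Also $\theta_{j+1}\ge\theta_j/\sqrt3$. This gives the first three conditions in (11).

Since $\lambda_0\ge c\|x^o\|$, we have $\|v_0\|\le C$. Finally, either $\varepsilon_1\ge\kappa/2$, or $\kappa_1\ge\kappa/2$ and then $\lambda_0\ge c$. In both cases $q_0\ge c$.

*Progress within a block.* In block $j$, define $W$ using $(d_j,\theta_j)$ and put $E_t=W(v_t,u_t)/q_j$. For later use we allow noise with $\mu_t\|\nu\|\le\eta^{3/2}$, which is at most $\eta q_j$. By (7),
$$W_t^-\le q_j(E_t+\eta),\qquad W(v_{t+1},u_{t+1})\le rW_t^++\eta\theta_j.\tag{12}$$
Lemma 5 and (11) give
$$E_{t+1}\le r\max\{B,\ E_t+\eta-c_1K\eta/\Lambda\}+\Lambda\eta .$$
Put
$$B_1=2B+\Lambda,\qquad \Omega=\Lambda B_1+(\Lambda+1)(\Lambda+C_0).$$
Neither depends on $K$. Now choose $K\ge1$ with $c_1K/\Lambda\ge3\Omega+\Lambda+2$. Then $E_t\le\Omega$ implies
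$$E_{t+1}\le\max\{B_1,\ E_t-2\Omega\eta\}.$$
So if a block starts with $E\le\Omega$, that bound persists, and the block ends with $E\le B_1$.

*Passing to the next block.* By (P2) and (11), the reference pair moves by at most $(\Lambda+C_0)(q_j+q_{j+1})$. The next block therefore starts with $E\le\Omega$. Initially,
$$E_0\le(\|v_0\|+\theta_0+1)/q_0\le\Lambda(\Lambda+2)\le\Omega.$$
By induction $E_t\le\Omega$ for all $t$. Hence $\|v_t\|\le2(\Omega+\Lambda)$, and (7) gives $\|h_t\|\le C$. This is the stated bound. ∎

**Remark 1.** At distance $\varepsilon$ from the transition, take $r=1+c\,\varepsilon^{2/3}$ and choose $\lambda_0$ with equality in (a). The relative error falls below $\mathrm{tol}\le1/2$ after
$$O\Big(\varepsilon^{-2/3}\log\frac1{\varepsilon\cdot\mathrm{tol}}\Big)$$
iterations. The constant depends neither on $N$ nor on the dynamic range of the signal.

### C. The Noise-Contaminated Case

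**Theorem 2.** *Let $A$, $x^o$ and $r=1+\eta$ be as in Theorem 1, without assumptions (a) and (b), and put $\ell=\lfloor1/\eta\rfloor$. With probability tending to one, the following holds for all $\sigma>0$ and all $b$ with $\|b-Ax^o\|_2\le\sigma$. We have*
$$\|\hat x-x^o\|_2\le C\sigma/\eta$$
*for both of these estimates $\hat x$:*

1. *the mean of $x_{(j-1)\ell+1},\dots,x_{j\ell}$, where (1) is run with $\lambda_0\ge3\eta^{-3/2}(\|b\|_2+\sigma)/\sqrt n$ and $j$ is the largest integer with $\lambda_{j\ell}\ge\eta^{-3/2}\sigma/\sqrt N$;*
2. *any minimizer of $\|x\|_1$ subject to $\|Ax-b\|_2\le\sigma$.*

*Proof.* Put $\bar\sigma=\sigma/\sqrt N$. The events used in the proof of Theorem 1(a) do not involve the noise.

1) We have $\lambda_0\ge\|Ax^o\|_2/(\eta\sqrt n)$ and $j\ge1$. Also $\mu_t\|\nu\|\le\eta^{3/2}$ for $t\le j\ell$. So the proof of Theorem 1(a) applies up to time $j\ell$.

Let $q,\theta$ be the parameters of the last completed block. In this block $W_t^\pm\le Cq$ and $\theta q=K\eta$, and (12) gives $W_{t+1}^-\le W_t^++C\eta q$. Summing (9) over the block yields $\sum_tR_t\le Cq^2$.

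The block mean of $f_0(h_t)$ is therefore at most $C\eta/q\le C\sqrt\eta$. The block mean of $\|P_Lh_t\|$ is also at most $C\sqrt\eta$, and by (P1) so is that of $\|h_t\|$. Every threshold in the block is at most $9\eta^{-3/2}\bar\sigma$. Hence $\|\hat x-x^o\|\le C\bar\sigma/\eta$.

2) Optimality provides $g\in L\cap\partial f(\hat x)$. Put $h=\hat x-x^o$, so that $\|P_Lh\|\le2\bar\sigma$. By (8), (P2) and (P3),
$$\frac{q^3f_0(h)}{C_0}+F(g)-dq^3\le2\bar\sigma\|g-\bar u_d\|\le2C_0\bar\sigma\Big(3q+\frac{F(g)}{dq^2}\Big).$$
Choose $d$ with $d\,q(d)^2=2C_0\bar\sigma$. The terms containing $F(g)$ cancel, and $f_0(h)\le C\bar\sigma/q^2\le C\bar\sigma/\eta$. Apply (P1). ∎

### D. Implementation Details

The scales $d_j$ and the reference pairs occur only in the analysis. The noiseless algorithm needs just $r$ and $\lambda_0$.

In [1], $\lambda_0$ is the $0.99$-quantile of the entries of $|A'b|$. This choice satisfies the threshold condition in (b) w.h.p. To see this, put $\varsigma=\sqrt{\delta(1-\delta)}\|x^o\|$. By rotation invariance, $A'b=P_Lx^o$ can be coupled to $\delta x^o+\varsigma\xi$ with an error of norm $o(\varsigma)$. Each entry of the latter vector exceeds $2\varsigma$ in modulus with probability above $0.04$. So the quantile exceeds $1.5\varsigma$ w.h.p., while (b) requires only $(1+o(1))\varsigma$.

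Theorem 1(b) thus covers the initialization and the signal model used in the Gaussian experiment of [1]. Our constants are not explicit, so it does not certify the numerical value of $r$ recommended there.

## IV. Comparison With AMP and Restarted Methods

### A. Comparison With AMP

Consider soft-thresholding AMP with deterministic thresholds $\lambda_t$, run on a matrix with independent $N(0,1/n)$ entries. Let the signal entries be independent copies of a variable $X$ with finite variance and $\mathbb P(X\ne0)=\rho\delta$. By [6], the mean squared error at iteration $t$ converges as $N\to\infty$ to $m_t$, where
$$m_{t+1}=\mathbb E\big[S_{\lambda_t}\big(X+\sqrt{m_t/\delta}\,\xi\big)-X\big]^2 .$$
The following calculation is essentially that of [5].

**Proposition 2.** *Let $\rho=\rho_T-\varepsilon$. For any thresholds with $m_t\to0$,*
$$\liminf_{t\to\infty}m_{t+1}/m_t\ge1-\varepsilon/\rho_T .$$

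*Proof.* Pass to a subsequence attaining the lower limit along which $\lambda_t\sqrt{\delta/m_t}\to\tau\in[0,\infty]$. The error divided by $\sqrt{m_t/\delta}$ tends to $\xi-\tau\operatorname{sgn}X$ if $X\ne0$, and to $S_\tau(\xi)$ otherwise. Fatou's lemma bounds the lower limit from below by $M(\rho\delta)/\delta$. By concavity this is at least $\rho/\rho_T$. ∎

So AMP eventually needs at least $c/\varepsilon$ iterations per digit. On the same signals, rONE-L1 applied to the orthonormalized matrix needs at most $C\varepsilon^{-2/3}$. This compares iteration counts, and it does not concern AMP with other denoisers.

### B. Comparison With Condition-Number Bounds

**Proposition 3.** *In the setting of Section II-B, suppose that $x^o$ has exactly $k$ nonzero entries. Then w.h.p.*
$$\inf_{0\ne h\in H}\frac{\|x^o+h\|_1-\|x^o\|_1}{\|h\|_1}\le C\varepsilon,\qquad \inf_{\substack{h\ne0\\ \|x^o+h\|_1\le\|x^o\|_1}}\frac{\|Ah\|_2}{\|h\|_2}\le C\varepsilon .$$

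*Proof.* For small $h$, we have $f(x^o+h)-f(x^o)=\langle\mathbf 1_I,h\rangle+f_0(h)$. The right side equals $\gamma$ at $v^*$, and equals $0$ at $v^*-(\gamma/\kappa)\mathbf 1_I$. Both vectors satisfy $\|h\|\ge f(h)\ge1$, and the second satisfies $\|P_Lh\|\le\gamma/\sqrt\kappa$. Scale them down and use Lemma 2(3). ∎

The first infimum is the sharpness constant in the restart bound of [9]. The second is the reciprocal of Renegar's condition number, which also appears in the noise bound of [10]. Both bounds are therefore at least of order $1/\varepsilon$, whereas Theorems 1 and 2 give $\varepsilon^{-2/3}$.

## V. Conclusion

For orthonormalized Gaussian matrices, signals independent of the matrix and a suitable initial threshold, rONE-L1 recovers the signal exactly to within $O((r-1)^{3/2})$ of the Donoho–Tanner curve. Near the curve it is polynomially faster than soft-thresholding AMP. Both its iteration count and the noise amplification of its averaged iterate fall below what the conic condition number suggests.

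Two questions remain open. The first is whether the exponent $3/2$ is exact. The second concerns partial DCT matrices. For uniformly sampled rows and random supports and signs, their (BP) threshold is now known to be the Gaussian one [20], but our proof of Lemma 4 depends on rotation invariance.
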